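# Curve pattern search for black-box optimization over arbitrary convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth black-box function over a closed convex set that is known through its projection operator. Jia, Lapucci and Mansueto proved that polling along projected coordinate directions yields one stationary accumulation point when the set is compact, full-dimensional and smooth. We show that their method can stall on a polytope, and we give a curve pattern search that needs none of these three assumptions. The method is deterministic, evaluates only feasible points, and uses each evaluation only to accept or reject the polled point. All its accumulation points are stationary. If the gradient is Lipschitz continuous, it produces an $\epsilon$-stationary point within $O(n\epsilon^{-2})$ evaluations, with no logarithmic factor and no constant depending on the geometry of the set.

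**AMS classification:** 90C56, 90C30, 90C60

## 1. Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t. } x\in C, \tag{1}$$

under the following hypotheses:

- **(h1)** $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and its Euclidean projection $P_C$ can be computed;
- **(h2)** $f$ is continuously differentiable on an open set containing $C$, and $f\ge f^*>-\infty$ on $C$.

Derivatives are unavailable, and $f$ may be evaluated only on $C$. For complexity bounds we add:

- **(h3)** $\nabla f$ is $L$-Lipschitz continuous on $C$, with $L>0$ unknown.

Our interest is in pattern search methods, which poll trial points and move when one of them improves on the current point. Without constraints, the classical bound for reaching a gradient norm below $\epsilon$ is $O(n^2\epsilon^{-2})$ evaluations [22]. No choice of positive spanning set improves the factor $n^2$ in that analysis [6], while random directions give $O(n\epsilon^{-2})$ with high probability [9].

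With constraints, the directions are usually either adapted to the nearby boundary [10, 17] or required to be asymptotically dense [1, 8]. Jia, Lapucci and Mansueto [14] avoided both requirements by polling along the arcs $P_C(x\pm te_i)$. Their main result [14, Prop. 4.4] states that at least one accumulation point is stationary if $C=\{g\le0\}$ is compact and convex, $g$ is continuously differentiable, and $g<0$ somewhere. They give no rate, and they leave more general convex sets to future work.

Recent papers address parts of this question. Roberts and Royer [19] formulate a condition on poll sets that gives complexity bounds under convex constraints, and they construct such sets for polyhedra. Li, Condat and Richtárik [16] poll toward the points of an explicitly given convex hull. Greenstein and Hallak [11] allow any closed convex set and a larger class of objectives. They use exact line searches and structural information on the boundary, and they obtain stationarity almost surely through random exploration. Their finite-time bound on directional derivatives assumes curvature bounds on the boundary.

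Methods that compute with the numerical values of $f$ form a different line of work. Interpolation models give an $O(\epsilon^{-2})$ bound on convex sets with nonempty interior [13], and finite differences give $O(n\epsilon^{-2})$ [4].

Our contribution is a polling method with the following properties.

1. Under (h1)–(h2), **every** accumulation point is stationary (Theorem 4.4). The set may be nonsmooth, unbounded or lower-dimensional.
2. Under (h1)–(h3), an $\epsilon$-stationary point is produced within **$O(n\epsilon^{-2})$ evaluations** and $O(n+\epsilon^{-2}\log(1/\epsilon))$ projections (Theorem 4.5). The constants do not involve the diameter, inradius, curvature or faces of $C$. The order $n\epsilon^{-2}$ matches a known lower bound (Remark 1).
3. With prescribed stepsizes, the same order is attained by asking only whether each polled point is better than the current one (Proposition 4.6).

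To our knowledge, no earlier pattern search has a polynomial evaluation bound on arbitrary convex sets. Some change to the algorithm of [14] is necessary, because that algorithm can fail on a polytope (Proposition 3.1).

The method keeps the current point on the surface of a small ball contained in $C$. One coordinate sweep on this sphere turns its outer normal toward $-\nabla f$. One further poll then translates the ball along the projection arc of that normal. The key fact is that a sweep costs $O(n)$ evaluations on average and contracts the misalignment by a factor independent of $n$.

Several ingredients are borrowed. Alternating a sweep with one pattern move goes back to Hooke and Jeeves [12], and extrapolating derivative-free line searches appear in [5]. Shrinking $C$ toward an inner ball to keep probes feasible is a device from bandit optimization [7].

That comparisons reveal the gradient direction is known from [15, 20, 21], which are the works closest to our sweep. Angular accuracy $\eta$ costs $O(n\log(n/\eta))$ comparisons in [20], and $\Theta(n\log(1/\eta))$ with randomization in [21]. Near a constrained solution the gradient need not be small, so one needs $\eta$ of order $\epsilon/\|\nabla f\|$. A fresh estimate at each step would therefore cost a logarithm. Our sweep instead tracks the direction across iterations, and it does so by descent steps.

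Section 2 collects the facts we need about $C$. Section 3 describes two obstacles to polling on nonsmooth sets and analyzes the sweep. Section 4 presents the algorithm and the main theorems, and Section 5 concludes.

## 2. Characterization of the feasible set

We write $B(x,r)$ for the closed Euclidean ball, and $T_C(x)$ and $N_C(x)$ for the tangent and normal cones. As in [3, 14], stationarity is measured by

$$\pi(x)=\|P_{T_C(x)}(-\nabla f(x))\|=\operatorname{dist}(-\nabla f(x),N_C(x)),$$

where the equality is Moreau's decomposition. A point $x$ is *stationary* if $\pi(x)=0$, that is, if $\nabla f(x)^T(y-x)\ge0$ for all $y\in C$. It is *$\epsilon$-stationary* if $\pi(x)\le\epsilon$. By the definition of the normal cone,

$$-\nabla f(x)^T(y-x)\le\pi(x)\|y-x\|\qquad\forall\,y\in C. \tag{2}$$

In particular, $\pi$ dominates the measure $\max\{-\nabla f(x)^Td: x+d\in C,\ \|d\|\le1\}$ used in [13].

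We first show that an inner ball can be obtained from the projection operator.

**Lemma 2.1.** *Let $z^0\in C$ and $\alpha_0>0$. With at most $2n$ projections one can compute $\operatorname{aff}C$ and, unless $C=\{z^0\}$, a ball of $\operatorname{aff}C$ with positive radius contained in $C\cap B(z^0,\alpha_0)$.*

*Proof.* We maintain subspaces with $E\subseteq\operatorname{span}(C-z^0)\subseteq F^\perp$, starting from $E=F=\{0\}$. While $E+F\ne\mathbb R^n$, take $d\perp E+F$ with $\|d\|=\alpha_0$ and compute $P_C(z^0\pm d)$.

If both projections equal $z^0$, then $\pm d\in N_C(z^0)$, and we add $d$ to $F$. Otherwise, up to the sign of $d$, we have $y=P_C(z^0+d)\ne z^0$. Then $\|y-z^0\|\le\alpha_0$ and $d^T(y-z^0)\ge\|y-z^0\|^2>0$. Hence $y-z^0\notin E$, and we add it to $E$.

After $n$ rounds, $E=\operatorname{span}(C-z^0)$. The recorded points $y$ and $z^0$ are the vertices of a simplex of dimension $\dim C$. We take its inscribed ball. ∎

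Passing to orthonormal coordinates in $\operatorname{aff}C$ does not change $\pi$. In the description and analysis of the algorithm we therefore assume that $C$ has nonempty interior, so that $n$ may be read as $\dim C$.

The next facts are classical; see [3].

**Lemma 2.2.** *Let $z\in C$, $\|u\|=1$, $t>0$ and $d(t)=P_C(z+tu)-z$. Then*

$$u-\frac{d(t)}t\in N_C(z+d(t)),\qquad u^Td(t)\ge\frac{\|d(t)\|^2}t,\qquad \|d(t)\|\le t,\qquad \|d(2t)\|\le2\|d(t)\|.$$

*Proof.* The inclusion characterizes the projection. Testing it at $z$ gives the second claim, and the third follows. With $d=d(t)$ and $d'=d(2t)$, we have $(tu-d)^T(d'-d)\le0$ and $(2tu-d')^T(d-d')\le0$. Twice the first inequality plus the second gives $(d'-2d)^T(d'-d)\le0$. Thus $d'$ lies in the ball with diameter $[d,2d]$. ∎

## 3. Searching along curves

### 3.1. Two obstacles on nonsmooth sets

The projection-based method of [14] has parameters $\sigma,\bar\alpha>0$, $\tau>1$ and $\delta\in(0,1)$, and starts with stepsize $\alpha=1$. It polls $P_C(x+\alpha b)$ for $b=e_1,\dots,e_n,-e_1,\dots,-e_n$ and accepts the first decrease of at least $\sigma\alpha^2$. The stepsize becomes $\max\{\bar\alpha,\tau\alpha\}$ after a success and $\delta\alpha$ otherwise.

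**Proposition 3.1.** *For any choice of these parameters, there are a polytope in $\mathbb R^3$, a linear objective and an interior starting point for which the method of [14] converges to a nonstationary point.*

A larger pattern does not remove the difficulty at a polynomial cost, even if it is chosen adaptively or at random.

**Proposition 3.2.** *Let $n\ge2$, $C=\{(p,t)\in\mathbb R^{n-1}\times\mathbb R:\|p\|\le t\le1\}$ and $f(p,t)=t-2w^Tp$, where $w$ is a uniformly random unit vector. Suppose a method starts at the origin, polls points of $C$, and learns only whether each one improves on the best point so far. With probability at least $1-Ne^{-(n-1)/8}$, the origin and the first $N$ polled points all satisfy $\pi\ge1/2$.*

Both proofs are in Appendix A. These results show that a polling method has to stay away from sharp corners of $C$. We achieve this by keeping each iterate, including the first, on a ball contained in $C$.

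### 3.2. Coordinate curves on a sphere

For a unit vector $v\ne\pm e_i$, define

$$\gamma_i(v,t)=v\cos t+d\sin t,\qquad d=\frac{e_i-v_iv}{\sqrt{1-v_i^2}}.$$

This is the great circle that contains the projections of the points $v+se_i$ onto the unit sphere. The following procedure searches once along each of these circles. A single stepsize is passed from one coordinate to the next.

**Algorithm 1: Sweep$(\varphi,u,\beta,\underline\beta)$**

*Input:* a function $\varphi$ on the unit sphere, a unit vector $u$, $\beta\in(0,1]$ and $\underline\beta\in(0,1/2]$.

1. Set $s_0=\beta$. Set $v^0=-u$ if $\varphi(-u)<\varphi(u)$, and $v^0=u$ otherwise.
2. For $i=1,\dots,n$:
   - (a) Set $s=\max\{s_{i-1}/2,\underline\beta\}$ and $v^i=v^{i-1}$.
   - (b) If $v^{i-1}\ne\pm e_i$, try the two curves $\gamma(t)=\gamma_i(v^{i-1},\pm t)$ in turn, until one satisfies $\varphi(\gamma(s))<\varphi(v^{i-1})$.
   - (c) If one does, double $s$ as long as $2s\le1$ and $\varphi(\gamma(2s))<\varphi(\gamma(s))$. Then set $v^i=\gamma(s)$.
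   - (d) Set $s_i=s$.
3. Return $(u^+,\beta^+)=(v^n,s_n)$.

If coordinate $i$ has $m_i$ doublings, it costs at most $3+m_i$ evaluations, and $s_i\ge2^{m_i-1}s_{i-1}$. Given $\varphi(u)$, the number of evaluations in a sweep is therefore at most

$$4n+1+\log_2(\beta^+/\beta). \tag{3}$$

We measure the misalignment between $u$ and a vector $h$ by

$$V(h,u,\beta)=\Big(\|h-cu\|^2+\frac{\beta^2c^2}{40}\Big)^{1/2}=\Big(\|h\|^2-\big(1-\tfrac{\beta^2}{40}\big)c^2\Big)^{1/2},\qquad c=\max\{h^Tu,0\}.$$

Note that $\|h-cu\|\le V\le\|h\|$. Both $c$ and $\|h-cu\|=\operatorname{dist}(h,\mathbb R_+u)$ are $1$-Lipschitz in $h$, so $V$ is $2$-Lipschitz in $h$.

**Proposition 3.3.** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $\varphi(v)=\varphi_0-\varrho\,(h^Tv+\psi(v))$ with $\varrho>0$. Assume that, on the unit sphere, $|\psi|\le\xi$ and $\psi$ is $\xi$-Lipschitz in the Euclidean norm. Then*

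$$V(h,u^+,\beta^+)\le\theta\,V(h,u,\beta)+8\sqrt{n\|h\|\xi}+8\sqrt n\,\underline\beta\,\|h\|.$$

*Proof.* The case $h=0$ is trivial, so by scaling we take $\|h\|=1$. We replace $\xi$ by $\xi+\underline\beta^2$, so that $\underline\beta^2\le\xi$, and set $\nu=n\xi$. It suffices to prove

$$V(h,u^+,\beta^+)^2\le\theta^2V(h,u,\beta)^2+61\nu. \tag{4}$$

Since $V\le1$, we may assume $\nu\le1$.

Let $a(v)=h^Tv+\psi(v)+3\xi$. The sweep accepts a point exactly when it increases $a$, and

$$h^Tv+2\xi\le a(v)\le h^Tv+4\xi\le5.$$

Put $a_i=a(v^i)$ and $c_i=h^Tv^i$. Line 1 of the sweep gives $a_0\ge\frac12(a(u)+a(-u))\ge2\xi$. Hence $c_i\ge-2\xi$, and

$$0<a_0\le\dots\le a_n\le5,\qquad |c_i|\le a_i,\qquad h^Tu\le a_0.$$

We also define

$$Q=\sum_{i=1}^na_i^2s_i^2,\qquad\Gamma=a_n^2-a_0^2,\qquad W=Q+\Gamma+\nu.$$

When $v^{i-1}\ne\pm e_i$, let $\gamma$ be the successful curve for coordinate $i$, or either curve if both fail. We write

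$$\ell(t)=h^T\gamma(t)=c_{i-1}\cos t+b\sin t.$$

*Step 1: large stepsizes imply progress.* We claim that

$$a_i^2s_i^2\le\tfrac14a_{i-1}^2s_{i-1}^2+5(a_i^2-a_{i-1}^2)+200\xi. \tag{5}$$

If no doubling occurs, then $s_i^2\le s_{i-1}^2/4+\xi$. The claim follows from $s_{i-1}\le1$ and $a_i\le5$.

Otherwise, with $s=s_i$, we have $\ell(s/2)\le a(\gamma(s/2))\le a_i$. Therefore

$$a_{i-1}+a_i\le\ell(0)+\ell(s)+8\xi=2\cos(s/2)\,\ell(s/2)+8\xi\le2\cos(s/2)\,a_i+8\xi.$$

Since $2-2\cos(s/2)\ge s^2/5$ on $[0,1]$, this gives $a_is^2\le5(a_i-a_{i-1})+40\xi$. Multiplying by $a_i$ proves (5).

Summing (5) over $i$, we obtain

$$3Q\le a_0^2\beta^2+20\Gamma+800\nu. \tag{6}$$

*Step 2: small stepsizes imply small residuals.* Let $w_i=v^{i-1}_i$ be the $i$-th coordinate just before it is processed. We claim that

$$|h_i-c_{i-1}w_i|\le9a_is_i+2\xi. \tag{7}$$

The left side vanishes if $v^{i-1}=\pm e_i$. Otherwise it equals $|b|\sqrt{1-w_i^2}$, so it suffices to bound $|b|$.

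Let $0<t'-t\le1$, and suppose $\bar t=(t+t')/2$ satisfies $|\bar t|\le3/4$. Then $\cos\bar t\ge1/2$ and

$$\ell(t')-\ell(t)=\|\gamma(t')-\gamma(t)\|\,(b\cos\bar t-c_{i-1}\sin\bar t).$$

The Lipschitz property of $\psi$ now gives two implications:

$$a(\gamma(t'))\le a(\gamma(t))\ \Rightarrow\ b\le2(a_i|\bar t|+\xi),\qquad a(\gamma(t'))\ge a(\gamma(t))\ \Rightarrow\ b\ge-2(a_i|\bar t|+\xi).$$

If both curves fail, apply them to $(t,t')=(0,s_i)$ and $(-s_i,0)$, respectively.

After a success, the pair $(0,s_i)$ gives the lower bound on $b$. If $s_i\le1/2$, the pair $(s_i,2s_i)$ gives the upper bound. If $s_i>1/2$, then $b\sin s_i=c_i-c_{i-1}\cos s_i\le2a_i$, so $b\le2a_i/\sin(1/2)\le9a_is_i$. This proves (7).

Setting $p_i=c_{i-1}w_i$, we deduce

$$\|h-p\|\le9\sqrt Q+2\sqrt n\,\xi\le11\sqrt W. \tag{8}$$

*Step 3: interaction between coordinates.* The entries of $w$ are recorded at different times, and we need to control this effect. Let $T_i=\sum_{j>i}(v^i_j)^2\in[0,1]$, so that $T_0=1$ and $T_n=0$. We claim that

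$$w_i^2\le2(T_{i-1}-T_i)+4s_i^2,\qquad\Big(\sum_{j>i}(v^i_j-v^{i-1}_j)^2\Big)^{1/2}\le s_i|w_i|+\frac{s_i^2}2. \tag{9}$$

If $v^i=v^{i-1}$, both are immediate. Otherwise there is a unit vector $q\perp e_i$ such that

$$v^{i-1}=e_i\sin\lambda+q\cos\lambda,\qquad v^i=e_i\sin\lambda'+q\cos\lambda',\qquad|\lambda'-\lambda|=s_i,\qquad w_i=\sin\lambda.$$

It follows that

$$T_i-T_{i-1}+w_i^2=(\sin^2\lambda-\sin^2\lambda')\sum_{j>i}q_j^2\le2|w_i|s_i\le\frac{w_i^2}2+2s_i^2.$$

This is the first inequality. The second follows from $|\cos\lambda'-\cos\lambda|\le s_i|\sin\lambda|+s_i^2/2$.

Since the $a_i$ are nondecreasing, summation by parts gives $\sum_ia_i^2(T_{i-1}-T_i)\le a_n^2$. By (9), we then have $\|p\|^2\le2a_n^2+4Q$. Together with (8), this yields

$$1\le\sqrt2\,a_n+13\sqrt W. \tag{10}$$

We now show that

$$1-a_n^2\le10^4\,W. \tag{11}$$

We may assume $W\le10^{-4}$. Then (10) gives $a_n^2\ge0.37$, so $a_0^2=a_n^2-\Gamma\ge1/4$. Hence $S=(\sum_{i=1}^n s_i^2)^{1/2}$ satisfies $S\le2\sqrt W\le0.02$.

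Summing the first inequality in (9) gives $\|w\|^2\le2+4S^2\le4$. Since $w_j-v^0_j=\sum_{i<j}(v^i_j-v^{i-1}_j)$, the second gives

$$\|w-v^0\|\le S\|w\|+S^2/2\le3S\le6\sqrt W.$$

Moreover, $a_n+a_0\ge1$, so

$$|c_i-c_0|\le a_n-a_0+2\xi\le\Gamma+2\nu\le2W\le\sqrt W.$$

Thus $\|p-c_0v^0\|\le\sqrt W\|w\|+\|w-v^0\|\le8\sqrt W$. By (8),

$$1-a_n^2\le1-c_0^2=\|h-c_0v^0\|^2\le361\,W,$$

which proves (11).

*Step 4: contraction.* Let

$$\Phi=1-a_0^2+\frac{a_0^2\beta^2}{40},\qquad\Phi^+=1-a_n^2+\frac Q{40}.$$

By (6),

$$\Phi-\Phi^+\ge\frac\Gamma2+\frac Q{20}-20\nu\ge\frac W{20}-21\nu.$$

By (11), $\Phi^+\le10001\,W$. With $M=200020$, we get $\Phi^+\le M(\Phi-\Phi^++21\nu)$. Hence $\Phi^+\le\theta^2\Phi+21\nu$, where $\theta^2=M/(M+1)$.

Finally, $\max\{h^Tu,0\}\le a_0$ gives $\Phi\le V(h,u,\beta)^2$. The bounds $a_n-4\xi\le\max\{c_n,0\}\le a_n\le5$ give $V(h,u^+,\beta^+)^2\le\Phi^++40\xi$. This proves (4). ∎

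## 4. The algorithmic scheme

### 4.1. The method

Fix $z^0\in C$ and $\alpha_0>0$. Let $B(o,r)\subseteq C\cap B(z^0,\alpha_0)$ be the ball provided by Lemma 2.1, and define

$$\rho_k=\frac1{2n(k+1)^3},\qquad X_k(z,v)=(1-\rho_k)z+\rho_k(o+rv).$$

By convexity, $X_k(z,v)\in C$ whenever $z\in C$ and $\|v\|\le1$. The iterates have the form $x^k=X_k(z^k,u^k)$, with $z^k\in C$ and $\|u^k\|=1$.

**Algorithm 2: Curve pattern search with an inner ball**

*Input:* $z^0$, $\alpha_0$, $B(o,r)$, a unit vector $u^0$ and $\sigma>0$. Set $\beta_0=1$ and $x^0=X_0(z^0,u^0)$. For $k=0,1,\dots$:

1. *Sweep.* Set $(u^{k+1},\beta_{k+1})=\text{Sweep}\big(f(X_k(z^k,\cdot)),u^k,\beta_k,\rho_k\big)$. Write $u=u^{k+1}$ and $\hat x^k=X_k(z^k,u)$.
2. *Projection arc.* Set $t=\alpha_k$. Double $t$ as long as $t<(k+1)^2\alpha_k$ and $\|P_C(z^k+tu)-z^k\|<\alpha_k/2$. Set $y^k=P_C(z^k+tu)$.
3. *Poll.* If $f(X_k(y^k,u))\le f(\hat x^k)-\sigma\alpha_k^2$, the iteration is *successful*: set $\hat z^k=y^k$ and $\alpha_{k+1}=2\alpha_k$. Otherwise set $\hat z^k=z^k$ and $\alpha_{k+1}=\alpha_k/2$.
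4. *Update.* Set $x^{k+1}=X_k(\hat z^k,u)$ and
$$z^{k+1}=\frac{(1-\rho_k)\hat z^k+(\rho_k-\rho_{k+1})(o+ru)}{1-\rho_{k+1}}.$$

In line 4, $z^{k+1}$ is a convex combination of points of $C$, and $X_{k+1}(z^{k+1},u^{k+1})=x^{k+1}$. The ball thus shrinks without moving the current point.

Apart from the reflection $u\mapsto-u$, an iteration polls along at most $2n+1$ curves, each a feasible search path in the sense of [14]. The sweep needs no projection onto $C$, and line 2 needs no evaluation of $f$.

### 4.2. Convergence analysis

Set

$$\Delta=f(x^0)-f^*,\qquad A=\frac43\alpha_0^2+\frac{5\Delta}\sigma,\qquad\eta_k=\frac{\sqrt A}{n(k+1)^{5/2}}.$$

We start with the stepsizes. The bound on their squares is standard; compare [9].

**Proposition 4.1.** *The values $f(x^k)$ are nonincreasing, and $\sum_k\alpha_k^2\le A$. The first $N\ge1$ iterations:*

1. *include at least $N/2-\frac14\log_2(A/\alpha_0^2)$ unsuccessful ones;*
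2. *use at most $1+(4n+2)N$ evaluations and $2N(1+\log_2N)$ projections.*

*Proof.* Monotonicity holds by construction. In both cases of line 3,

$$\alpha_{k+1}^2\le\frac{\alpha_k^2}4+\frac{15}{4\sigma}\big(f(x^k)-f(x^{k+1})\big).$$

Summing gives $\sum_k\alpha_k^2\le A$. If $U$ of the first $N$ iterations are unsuccessful, then $\alpha_02^{N-2U}=\alpha_N\le\sqrt A$, which proves the first item.

The logarithms in (3) telescope, and $\beta_N\le\beta_0$. Each iteration makes one more evaluation in line 3, and at most $2+2\log_2(k+1)$ projections in line 2. ∎

**Lemma 4.2.** *For every $k$, every $z\in\{z^k,y^k\}$ and every $v$ with $\|v\|\le1$,*

$$\|y^k-z^k\|\le\alpha_k,\qquad\|z-z^0\|\le\sqrt{(k+1)A},\qquad\|X_k(z,v)-z\|\le\eta_k,\qquad\|z^{k+1}-z^k\|\le\alpha_k+\eta_k.$$

*Proof.* The first bound follows from the last two claims of Lemma 2.2. Let $D_k=\sum_{j\le k}\alpha_j\le\sqrt{(k+1)A}$. If $\|z^k-z^0\|\le D_k-\alpha_k$, then $B(z^0,D_k)$ contains $z^k$, $y^k$ and $B(o,r)$. It therefore contains $z^{k+1}$, and induction gives the second bound.

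Consequently, $\|X_k(z,v)-z\|\le2\rho_kD_k\le\eta_k$. Since $(\rho_k-\rho_{k+1})/(1-\rho_{k+1})\le\rho_k$, we also have $\|z^{k+1}-\hat z^k\|\le\eta_k$. ∎

Let $h^k=-\nabla f(z^k)$ and $V_k=V(h^k,u^{k+1},\beta_{k+1})$. Let $\xi_k$ and $\omega_k$ be the maxima of $\|\nabla f(x)-\nabla f(z^k)\|$ over $C\cap B(z^k,\eta_k)$ and $C\cap B(z^k,\alpha_k+\eta_k)$, respectively.

For $\varphi=f(X_k(z^k,\cdot))$, consider

$$\psi(v)=\frac{\varphi(0)-\varphi(v)}{\rho_kr}-(h^k)^Tv.$$

This function vanishes at $0$. By Lemma 4.2, $\|\nabla\psi\|\le\xi_k$ on the unit ball, so Proposition 3.3 applies. Since $\|h^k-h^{k-1}\|\le\omega_{k-1}$, for $k\ge1$ we obtain

$$V_k\le\theta V_{k-1}+2\omega_{k-1}+\zeta_k,\qquad\zeta_k=8\sqrt{n\|h^k\|\xi_k}+8\sqrt n\,\rho_k\|h^k\|. \tag{12}$$

The next result relates the poll in line 3 to stationarity. It uses no property of $\partial C$.

**Proposition 4.3.** *Let $\varepsilon_k=2V_k+2\omega_k+\|h^k\|/(k+1)^2$. If $\pi(y^k)>\varepsilon_k$, then*

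$$f(\hat x^k)-f(X_k(y^k,u^{k+1}))\ge\frac{\alpha_k}4\big(\pi(y^k)-\varepsilon_k\big). \tag{13}$$

*In particular, $\pi(y^k)\le\varepsilon_k+4\sigma\alpha_k$ at every unsuccessful iteration.*

*Proof.* Write $h=h^k$, $u=u^{k+1}$, $d=y^k-z^k$ and $c=\max\{h^Tu,0\}$. Let $t$ be the final value in line 2. We have $\|h-cu\|\le V_k$, and $c(u-d/t)\in N_C(y^k)$ by Lemma 2.2. Hence

$$\pi(y^k)\le\omega_k+V_k+c\|d\|/t. \tag{14}$$

If $\|d\|<\alpha_k/2$, then $t\ge(k+1)^2\alpha_k$, and (14) gives $\pi(y^k)\le\varepsilon_k$. So we must have $\|d\|\ge\alpha_k/2$.

The segment from $\hat x^k$ to $X_k(y^k,u)=\hat x^k+(1-\rho_k)d$ lies in $C\cap B(z^k,\alpha_k+\eta_k)$. The mean value theorem, Lemma 2.2 and (14) give

$$\frac{f(\hat x^k)-f(X_k(y^k,u))}{1-\rho_k}\ge h^Td-\omega_k\|d\|\ge\|d\|\Big(\frac{c\|d\|}t-V_k-\omega_k\Big)\ge\|d\|\big(\pi(y^k)-\varepsilon_k\big).$$

Since $\rho_k\le1/2$, this proves (13). The last claim follows from the test in line 3. ∎

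We can now prove the first main result.

**Theorem 4.4.** *Under (h1)–(h2), every accumulation point of the sequence $\{x^k\}$ generated by Algorithm 2 is stationary. Accumulation points exist if $\{x\in C:f(x)\le f(x^0)\}$ is bounded.*

*Proof.* Existence follows from monotonicity. Suppose that an accumulation point $\bar x$ is not stationary. Since $\|x^k-z^k\|\le\eta_k\to0$, it is also an accumulation point of $\{z^k\}$.

Choose $y\in C$ with $\nabla f(\bar x)^T(y-\bar x)<0$. By (2) and continuity, there are $R,\epsilon>0$ such that $\pi\ge2\epsilon$ on the compact set $\Omega=C\cap B(\bar x,2R)$. Let

$$G=\max_\Omega\|\nabla f\|,\qquad J=\{k:\|z^k-\bar x\|\le R\}.$$

Fix an integer $m\ge1$. By Proposition 4.1 and Lemma 4.2, $\|z^{k+1}-z^k\|\le\alpha_k+\eta_k\to0$. Thus, for large $k\in J$,

$$C\cap B(z^j,\alpha_j+\eta_j)\subseteq\Omega\qquad\text{for }k-m\le j\le k.$$

The gradient is uniformly continuous on $\Omega$. For these indices $j$, the quantities $\omega_j$ and $\zeta_j$ therefore tend to zero as $k\to\infty$ in $J$. Applying (12) $m$ times and using $V_{k-m}\le G$ gives $\limsup_{k\in J}V_k\le\theta^mG$. Since $m$ is arbitrary, $\varepsilon_k\to0$ along $J$.

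For large $k\in J$ we now have $\pi(y^k)\ge2\epsilon$, $\varepsilon_k\le\epsilon$ and $4\sigma\alpha_k\le\epsilon$. By (13), iteration $k$ is successful and

$$f(x^k)-f(x^{k+1})\ge\epsilon\alpha_k/4.$$

As $f$ is bounded below and $\sum_k\eta_k<\infty$, it follows that $\sum_{k\in J}(\alpha_k+\eta_k)<\infty$.

Take $k_1$ such that $\|z^{k_1}-\bar x\|\le R/2$ and the tail of this series from $k_1$ onward is at most $R/2$. By induction, every $k\ge k_1$ belongs to $J$. Hence all sufficiently late iterations are successful and double $\alpha_k$. This contradicts $\alpha_k\to0$. ∎

### 4.3. Worst-case complexity

Let $G_0=\|\nabla f(z^0)\|$. Below, $\kappa$ and $\kappa_1$ denote absolute constants.

**Theorem 4.5.** *Assume (h1)–(h3). For every integer $N\ge1+\log_2(A/\alpha_0^2)$ there is $k<N$ such that*

$$\pi(y^k)+L\|y^k-x^k\|\le\kappa\Big((L+\sigma)\sqrt{\frac AN}+\frac{G_0}N\Big). \tag{15}$$

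*Consequently, Algorithm 2 produces an $\epsilon$-stationary point $y^k\in C$, within distance $\epsilon/L$ of $x^k$, after*

$$O\Big(n\Big[\frac{(L+\sigma)^2(\alpha_0^2+\Delta/\sigma)}{\epsilon^2}+\frac{G_0}\epsilon+\log\Big(2+\frac\Delta{\sigma\alpha_0^2}\Big)\Big]\Big)$$

*evaluations of $f$. The implied constant is absolute.*

*Proof.* Let $H=G_0+L\sqrt A$. Lemma 4.2 and (h3) give

$$\|h^k\|\le H\sqrt{k+1},\qquad\xi_k\le L\eta_k\le\frac H{n(k+1)^{5/2}},\qquad\omega_k\le L\alpha_k+\frac H{k+1}.$$

Hence $\zeta_k\le12H/(k+1)$, and (12) becomes

$$V_k\le\theta V_{k-1}+2L\alpha_{k-1}+\frac{16H}{k+1},\qquad V_0\le H.$$

Put $\hat\alpha_k=\sum_{j\le k}\theta^{k-j}\alpha_j\ge\alpha_k$. We unroll the recursion and use $(k+1)/(j+1)\le1+k-j$ for $0\le j\le k$. This yields

$$V_k\le\frac{2L}\theta\,\hat\alpha_k+\frac{16H}{(1-\theta)^2(k+1)}.$$

Since $\|y^k-x^k\|\le\alpha_k+\eta_k$, we obtain

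$$\varepsilon_k+L\|y^k-x^k\|\le\kappa_1\Big(L\hat\alpha_k+\frac H{k+1}\Big)\qquad\text{for all }k. \tag{16}$$

By Young's convolution inequality, $\sum_k\hat\alpha_k^2\le A/(1-\theta)^2$. By Proposition 4.1, at least $N/4$ of the first $N$ iterations are unsuccessful. At least $N/8$ of these have $k+1>N/8$, so one of them satisfies

$$\hat\alpha_k\le\frac1{1-\theta}\sqrt{\frac{8A}N},\qquad\frac H{k+1}\le\frac{8G_0}N+8L\sqrt{\frac AN}.$$

For this $k$, Proposition 4.3 and (16) give (15). The evaluation bound follows from Proposition 4.1. ∎

The estimate also applies to the iterates themselves. The projected gradient residual $\mathcal R(x)=L\|x-P_C(x-\nabla f(x)/L)\|$ is $3L$-Lipschitz on $C$ and is bounded by $\pi(x)$. Hence $\mathcal R(x^k)$ is at most three times the left side of (15).

**Remark 1.** Let $C=\mathbb R^n$, $f(z^0)-f^*\le\Delta_0$ and $\epsilon^2\le L\Delta_0$. Choose $\sigma=L$ and $\alpha_0=\sqrt{\Delta_0/L}$. Then $G_0^2\le2L\Delta_0$. Since $\|x^0-z^0\|\le\alpha_0/2$, we also have $\Delta\le2\Delta_0$. Theorem 4.5 therefore gives $O(nT)$ evaluations, where $T=L\Delta_0\epsilon^{-2}$.

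Peng, Tang and Jia [18, Thm. E.8] show that deterministic methods need $\Omega(nT)$ evaluations, even with exact function values, when $T$ exceeds an absolute constant and is at most of order $n/\log n$. In this regime our bound is optimal over the class (h1)–(h3), although each evaluation supplies only one bit.

The threshold $\sigma\alpha_k^2$ serves only to adapt the stepsize. It can be removed.

**Proposition 4.6.** *Assume (h1)–(h3). Modify Algorithm 2 by setting $\alpha_k=\alpha_0/\sqrt{k+1}$ and accepting the poll in line 3 whenever $f(X_k(y^k,u))<f(\hat x^k)$. For every $N\ge1$ there is $k<2N$ such that*

$$\pi(y^k)+L\|y^k-x^k\|\le\kappa\Big(\frac{\Delta/\alpha_0+L\alpha_0}{\sqrt N}+\frac{G_0}N\Big).$$

*These iterations use at most $1+(8n+4)N$ evaluations.*

*Proof.* The proofs of Lemma 4.2 and of (12), (13) and (16) use $A$ only through the inequality $\sum_{j\le k}\alpha_j\le\sqrt{(k+1)A}$. This now holds with $A=4\alpha_0^2$. Moreover, $\alpha_j\le(1+k-j)\alpha_k$ for $j\le k$, so $\hat\alpha_k\le\alpha_k/(1-\theta)^2$.

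By (13) and the new acceptance rule, every iteration satisfies

$$\pi(y^k)\le\varepsilon_k+\frac{4\big(f(x^k)-f(x^{k+1})\big)}{\alpha_k}.$$

Some $k\in\{N,\dots,2N-1\}$ has $f(x^k)-f(x^{k+1})\le\Delta/N$. For this $k$ we have $\alpha_0/\sqrt{2N}\le\alpha_k\le\alpha_0/\sqrt N$, and (16) gives the claim. Evaluations are counted as in Proposition 4.1. ∎

## 5. Conclusions

Polling on a small inner sphere, followed by one poll along a projection arc, extends curve pattern search to every closed convex set. This settles the extension proposed in [14]. It also gives stationarity of all accumulation points and an $O(n\epsilon^{-2})$ evaluation bound that is independent of the geometry of the set.

The results are theoretical, and we report no experiments. The absolute constants in our analysis are large and have not been optimized. Projections and comparisons are assumed exact, which matters because the sweep takes place on a sphere of radius $\rho_kr$. The behavior of the method under noise remains open.

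## Appendix A. Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Consider the orthogonal vectors $m=(1,-1,0)$, $q=(1,1,-2)$ and $v=(1,1,1)$. Define the cone

$$K=\{x:4m^Tx+|q^Tx|\le0\},$$

whose polar is $K^\circ=\{\lambda m+\mu q:|\mu|\le\lambda/4\}$. We have

$$e_1=\tfrac12m+\tfrac16q+\tfrac13v,\qquad e_2=-\tfrac12m+\tfrac16q+\tfrac13v,\qquad e_3=-\tfrac13q+\tfrac13v.$$

Thus, for each $b\in\{\pm e_1,\pm e_2,\pm e_3\}$, the component of $b$ orthogonal to $v$ is not in $K^\circ$. Since $b-P_K(b)\in K^\circ\subseteq v^\perp$, it follows that $P_K(b)\notin\mathbb Rv$. Every point $x\in K\setminus\mathbb Rv$ has $m^Tx<0$. We can therefore choose $\eta>0$ such that

$$(m+\eta v)^TP_K(b)<0\qquad\text{for all six vectors }b.$$

Let $R=\max\{\bar\alpha,\tau\}>1$, and set

$$C=K\cap[-R,R]^3,\qquad f(x)=-\sigma(m+\eta v)^Tx.$$

The starting point $-e_1$ is interior and has value $\sigma(1+\eta)$. The first polled point is the origin, and it is accepted.

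Every later stepsize satisfies $\alpha\le R$, so $P_C(\alpha b)=\alpha P_K(b)$. This point has a positive objective value, and all later polls fail. However, $v$ is a feasible direction at the origin and $\nabla f(0)^Tv=-3\sigma\eta<0$. ∎

*Proof of Proposition 3.2.* Fix the internal randomness of the method. Let $(p^1,t_1),\dots,(p^N,t_N)$ be the points it polls when every answer is negative. These points do not depend on $w$.

The inequality $f(p^j,t_j)<0$ requires $w^Tp^j>\|p^j\|/2$. A cap $\{w:w^Te\ge\delta\}$ of the unit sphere of $\mathbb R^{n-1}$, with $\|e\|=1$ and $0\le\delta<1$, has normalized measure at most $e^{-(n-1)\delta^2/2}$ [2, Lemma 2.2]. By a union bound, with probability at least $1-Ne^{-(n-1)/8}$ all $N$ points have $f\ge0$. In that event they are the points actually polled.

The set $C$ has diameter $2$, the function $f$ is linear, and $f(w,1)=-1$. For any $x\in C$ with $f(x)\ge0$, inequality (2) gives $1\le f(x)-f(w,1)\le2\pi(x)$. ∎
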